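# Least control is the only gradient-following control

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback control allows a dynamical system to learn with local plasticity: a controller holds the output on target, and the parameters change in proportion to the control. Meulemans et al. (2022) proved that this update is a gradient when the control has minimal norm, the system is at equilibrium, and a Hessian is invertible. Here, we turn their theorem into an equivalence. If the update is the gradient of *any* objective that is stationary once the task is solved, then the control is the globally least one, and the objective is the least-control objective. This holds for smooth and for ReLU networks, with no Hessian condition and no assumption on how the controller is built. We also compute how far misaligned feedback is from every gradient field. Finally, we leave the equilibrium setting. No causal controller is gradient-following on every sequence, but the least causal control gives an exact gradient in expectation.

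## 1 Introduction

Teaching signals in the brain are thought to act on neural activity, and synapses only see the activity around them. A theory of cortical learning has to explain how changes made under these constraints can descend a common objective. For a system $\dot\phi=f(\phi,\theta)$ that settles to an equilibrium $\phi^*$, the learning problem is
$$\min_\theta L(\phi^*)\quad\text{s.t.}\quad f(\phi^*,\theta)=0 .$$

The least-control principle of Meulemans, Zucchet, Kobayashi, von Oswald and Sacramento [1] gives one answer. A control $\psi$ is added to the dynamics so that the equilibrium minimizes the loss, and the parameters move along $\partial_\theta f^\top\psi$. In a neural network this is a Hebbian rule. The main theorem of [1] states that when $\psi$ has minimal norm and is nondegenerate, the rule is gradient descent on the amount of control.

That theorem is a sufficient condition, and a demanding one, since the least control depends on the Jacobian of the whole system. It leaves open whether a simpler controller could make the same rule descend some other objective. It is also confined to equilibrium, and its authors name the out-of-equilibrium case as a direction for future work.

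We address both questions. Our main result is that no other controller and no other objective exist (Theorem 1). We then show that the column space condition of [1] is necessary, and we measure the effect of violating it (Theorem 4). Applied to trajectories, the same characterization shows what causal controllers cannot do (Theorem 6) and identifies the form in which the principle survives (Theorem 7).

## 2 A characterization of least control

### 2.1 The characterization

Let $\phi\in\mathbb R^n$, and let $\theta$ range over an open set $\Theta\subset\mathbb R^d$. The loss enters through the nonempty closed set $M$ of states that meet the target. The basic example is $M=\{\phi:D\phi=y\}$, where $D=[0,\mathrm{Id}]$ selects the output units. The least-control objective is
$$\mathcal H(\theta)=\min\left\{\tfrac12\|\psi\|^2:\ f(\phi,\theta)+\psi=0,\ \phi\in M\right\}.$$
We write $(\phi_\star,\psi_\star)$ for a global minimizer and call $\psi_\star$ a *least control*. A parameter is a *solution* if $\mathcal H(\theta)=0$.

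We describe a controller only by the steady state it reaches. A *controller* on an open set $\Omega\subset\Theta$ is thus an arbitrary map $\theta\mapsto\phi(\theta)\in M$. Its control is $\psi(\theta)=-f(\phi(\theta),\theta)$, and its update is $\Delta\theta\propto-g(\theta)$, where
$$g(\theta)=-\partial_\theta f(\phi(\theta),\theta)^\top\psi(\theta). \tag{1}$$
The controller is **gradient-following** on $\Omega$ if $g=\nabla G$ for some $G\in C^1(\Omega)$ that is stationary at every solution in $\Omega$. The last requirement only asks that learning stop when the task is solved. It holds for any controller that is silent when the output is already correct.

We make three assumptions on the system.

**(A1)** $f$ and $\partial_\theta f$ are continuous, and $f(\cdot,\theta)$ is a bijection of $\mathbb R^n$ for every $\theta$. That is, each constant control has exactly one equilibrium.

**(A2)** Every unit has a learnable bias. That is, there is a matrix $P$ such that $\theta+P\xi\in\Theta$ and $f(\phi,\theta+P\xi)=f(\phi,\theta)+\xi$ for all $\phi,\theta$ and $\xi\in\mathbb R^n$.

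**(A3)** One of the following holds.
- *Smooth case:* $f$ is $C^2$, $\partial_\phi f$ is invertible, and $M$ is an embedded $C^2$ submanifold without boundary.
- *Piecewise affine case:* $M$ is an affine subspace, and each $f(\cdot,\theta)$ is affine on each of finitely many polyhedra covering $\mathbb R^n$.

These assumptions hold for $f=-\phi+W\sigma(\phi)+Ux+b$ and $M=\{D\phi=y\}$, with $\tanh$ or ReLU units, when the network is feedforward or $\|W\|<1$.

Moving a least control gradually into the biases traces the segment $\{\theta+tP\psi_\star:0\le t\le1\}$, which ends at a solution. We call $\Omega$ **absorbing** if it contains this segment for every $\theta\in\Omega$ and every least control at $\theta$. Every sublevel set $\{\mathcal H<c\}$ is absorbing.

**Theorem 1.** *Assume (A1)–(A3), and let $\Omega$ be open and absorbing. For any controller on $\Omega$, the following are equivalent.*

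*(a) The controller is gradient-following on $\Omega$.*

*(b) At every $\theta\in\Omega$, the least control is unique and equals $\psi(\theta)$.*

*When they hold, $g=\nabla\mathcal H$, so the objective $G$ equals $\mathcal H$ up to a locally constant function.*

All results of Section 2 are proved in Section S2. The implication from (b) to (a) is the gradient formula of [1, Theorem 1], with uniqueness in place of the Hessian hypothesis. It follows from Danskin's argument [2]. The new part is the converse. It derives *global* optimality in a nonconvex control problem from the existence of a potential alone.

In particular, the use of a surrogate objective in [1] cannot be avoided. The original loss $L(\phi^*)$ is also stationary at solutions, so no controller that meets the target can follow its gradient unless it agrees locally with $\mathcal H$ up to a constant.

The next result describes how much of the parameter space Theorem 1 covers.

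**Proposition 2.** *Assume (A1)–(A3).*

*(i) In the smooth case, the least control is unique on an open absorbing set $\Omega_\star$ that contains all solutions and whose complement in $\Theta$ has measure zero. Hence $\Omega_\star$ carries exactly one gradient-following controller.*

*(ii) If some controller is gradient-following on an open set containing $\theta+P\mathbb R^n$, then $f(M,\theta)$ is an affine subspace.*

Near a solution, we need neither biases nor uniqueness of equilibria. Call $(\phi_0,\theta_0)$ a **regular solution** if:

- $\phi_0\in M$ and $f(\phi_0,\theta_0)=0$;
- $f$ is $C^2$ and $M$ is a $C^2$ submanifold near this point;
- $J=\partial_\phi f(\phi_0,\theta_0)$ is invertible and $A=\partial_\theta f(\phi_0,\theta_0)$ has full row rank.

The two rank conditions are those of Theorem 2 and Proposition 4 in [1]. The state may concatenate several data points, in which case $g$ is the total update over the data set.

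**Theorem 3.** *Let $(\phi_0,\theta_0)$ be a regular solution, and restrict $M$ to a sufficiently small coordinate ball around $\phi_0$. A continuous controller with $\phi(\theta_0)=\phi_0$ is gradient-following near $\theta_0$ if and only if it applies the least control near $\theta_0$.*

*Remark.* Stationarity at solutions is needed: clamping every unit to a fixed $\bar\phi\in M$ always gives the gradient of $\frac12\|f(\bar\phi,\theta)\|^2$. The rank condition is needed too. Take $\phi=(z,y)$, $f=(-z,\ z+\theta-y)$ and $M=\{y=0\}$. The controller $z\equiv0$ has $g(\theta)=\theta$ and is gradient-following, but the least control has $z=-\theta/2$.

### 2.2 The column space condition is necessary

The circuits of [1] apply $\psi=Q(\phi,\theta)u$, where $u$ integrates the output error. At a regular solution, let $q\ge1$ be the codimension of $M$. Let $C$ be a $q\times n$ matrix whose kernel is the tangent space of $M$, and set $K=CJ^{-1}$. In the basic example, $C=D$.

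Theorem 2 of [1] gives the sufficient condition $\operatorname{col}[Q]=\operatorname{row}[K]$. We show that a violation keeps the update at a definite relative distance from all gradient fields.

**Theorem 4.** *Let $Q$ be a $C^1$ function with values in $\mathbb R^{n\times q}$, with $KQ$ invertible at a regular solution. The steady-state conditions $f+Qu=0$ and $\phi\in M$ then define a controller near $\theta_0$. Let $\vartheta$ be the largest principal angle between $\operatorname{col}[Q]$ and $\operatorname{row}[K]$ at the solution, and let $\kappa$ be the condition number of $AA^\top$. The following limit exists and satisfies*
$$\frac{\sin\vartheta}{2\kappa}\ \le\ \lim_{\rho\to0}\ \frac{\inf_{G\in C^1}\sup_{\|\theta-\theta_0\|\le\rho}\|g-\nabla G\|}{\sup_{\|\theta-\theta_0\|\le\rho}\|g\|}\ \le\ \frac{\kappa\sin\vartheta}{2}. \tag{2}$$

**Finite gain.** A leaky controller does not meet the target exactly. Such controllers can be classified as well.

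**Proposition 5.** *Let $f$ be $C^1$, and let $\theta\mapsto\phi(\theta)\in\mathbb R^n$ be a $C^1$ map whose derivative has rank $n$ at $\theta_0$. The field (1) is a gradient near $\theta_0$ if and only if, near $\theta_0$,*
$$\partial_\phi f^\top\psi=\nabla R(\phi)$$
*for a $C^1$ function $R$ of the state alone. The objective is then $\frac12\|\psi\|^2+R(\phi)$, up to a constant.*

In other words, the state must be stationary for the predictive coding energy $\frac12\|f\|^2+R$ with some nudging potential $R$. Sufficiency for $R$ proportional to $L$ appears in [1].

### 2.3 Out of equilibrium, the principle holds in expectation

We now consider a recurrent network driven by a sequence, from a fixed initial state:
$$\phi_t=\theta r_t+\psi_t,\qquad r_t=(\sigma(\phi_{t-1}),x_t,1),\qquad \theta=[W,U,b],\qquad t=1,\dots,T.$$
The activation $\sigma$ is $C^2$, and both $\sigma$ and $\sigma'$ are bounded. The weights are arbitrary, so the free dynamics may oscillate or be chaotic.

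The controller enforces $D\phi_t=y_t$ at every step. It is *causal* if $\phi_t$ depends only on $\theta$ and on the data up to time $t$. Up to the factor $1/T$, the field (1) becomes
$$\hat g=-\frac1T\sum_{t=1}^T\psi_t r_t^\top,$$
which each synapse can accumulate as the sequence unfolds.

**Theorem 6.** *Let $T\ge2$, and fix inputs for which the vectors $(x_t,1)$ are linearly independent. Let $\theta_0$ have free trajectory $\bar\phi$, and assume that the hidden-to-output block of $W\sigma'(\bar\phi_{T-1})$ is nonzero. For every open $\Omega\ni\theta_0$, there are two target sequences such that no causal controller is gradient-following on $\Omega$ for both.*

Two steps with $x_1\ne x_2$ already satisfy the hypothesis on the inputs. Thus no online controller, whatever its memory or computing power, is gradient-following on every sequence.

Averaging removes this obstruction. Let the data be random, with bounded inputs and square-integrable targets, and let $\Lambda$ be a uniform bound on $\|r_t\|^2$. Define
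$$\mathcal H_c(\theta)=\inf_{\text{causal}}\ \frac1{2T}\,\mathbb E\sum_{t=1}^T\|\psi_t\|^2 .$$
For $\epsilon\ge0$, a causal controller is *$\epsilon$-optimal* at $\theta$ if its cost is at most $\mathcal H_c(\theta)+\epsilon$.

**Theorem 7.** *(i) For almost every $\theta$, $\mathcal H_c$ is differentiable at $\theta$, and there is $c_\theta<\infty$ such that every $\epsilon$-optimal causal controller satisfies*
$$\|\mathbb E\hat g-\nabla\mathcal H_c(\theta)\|\le c_\theta\sqrt\epsilon .$$

*(ii) Run $\ell$ steps of $\theta_{j+1}=\theta_j-\hat g_j/(\Lambda\sqrt\ell)$ on independent sequences, with an $\epsilon$-optimal causal controller that is jointly measurable in $\theta$ and the data. The mean updates $\bar g_j=\mathbb E[\hat g_j\mid\theta_j]$ satisfy*
$$\frac1\ell\sum_{j=0}^{\ell-1}\mathbb E\|\bar g_j\|^2\le\frac{3\Lambda\,(\mathcal H_c(\theta_0)+\ell\epsilon)}{\sqrt\ell}.$$

*(iii) Suppose that the data take finitely many values, and that the vectors $(x_t,1)$ attached to the distinct data prefixes are linearly independent. Then Theorem 1 applies to $\mathbb E\hat g$: on an open absorbing set, a causal controller is gradient-following if and only if it is the unique least causal control.*

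The bound in (ii) involves no stability constant, and the horizon enters it only through $\mathcal H_c(\theta_0)$.

## 3 Applications of the characterization

### 3.1 Direct linear feedback in feedforward and recurrent networks

Consider a network with one hidden layer of $\tanh$ units:
$$f(z,y,\theta)=\big(-z+Ux+b_1,\ -y+W\sigma(z)+b_2\big).$$
Every solution is regular, and $K=-[W\sigma'(z),\mathrm{Id}]$. Write $Q_1$ and $Q_2$ for the hidden and output blocks of $Q$. The column space condition says that $Q_2$ is invertible and $Q_1=\sigma'(z)W^\top Q_2$.

Suppose that $Q$ is fixed, or more generally is any $C^1$ function of the weights $(W,U)$. Take a solution at which $W\ne0$ and $KQ$ is invertible. By moving $z$ and adjusting the biases, we obtain nearby solutions with the same $Q$. Since $\tanh'$ is nowhere locally constant, the condition fails at solutions arbitrarily close to the original one. By Theorem 4, *the update (1) with direct linear feedback is not the gradient of any function on any neighborhood of this solution.* It was observed in [1] that such feedback only approximates $\nabla\mathcal H$. We see that changing the objective cannot repair this.

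In the same network, $f(M,\theta)$ is a translate of $\{(-z,W\sigma(z))\}$, which is not affine when $W\ne0$. By Proposition 2(ii), the exceptional null set in Proposition 2(i) cannot be empty.

For a fully connected recurrent network and one data point, $AA^\top=(\|\sigma(\phi_0)\|^2+\|x\|^2+1)\,\mathrm{Id}$. Hence $\kappa=1$, and the relative distance in (2) is exactly $\frac12\sin\vartheta$.

### 3.2 Feedback in time must be predictive

Suppose that a causal controller attains $\mathcal H_c(\theta)$. Perturb the hidden part of $\phi_t$, for $t<T$, by a bounded function of the data up to time $t$. Setting the derivative of the cost to zero gives
$$\psi_t=\sigma'(\phi_t)\,W^\top\,\mathbb E[\psi_{t+1}\mid\text{data up to time }t]\qquad\text{on the hidden units.}$$
This is the steady-state equation of the inversion circuit of [1], with one change: the signal sent through the feedback weights is the *predicted next* control. Under the hypotheses of Theorem 7(iii), every gradient-following causal circuit must satisfy this equation.

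## 4 Discussion

**Control theories of local learning.** Theorem 1 of [1], like its feedforward precursor [3], gives a sufficient condition for gradient-based learning. Later work adapts control minimization to continual learning [4] and relates centralized feedback control to predictive coding near fixed points [5]. To our knowledge, necessity has not been established before.

For time-varying data, prospective neurons allow a network to track a moving equilibrium [6]. Stern et al. [7] argue that, without time-reversal symmetry, a scalable causal supervisor cannot reproduce the gradient of a prescribed cost with weak nudges. Theorem 6 concerns strong control. It allows the controller to act on every unit, and it excludes all objectives that are stationary at solutions. Theorem 7 supplies a positive counterpart.

**Envelope theorems and their converses.** Gradient formulas for value functions are classical [2, 8], and Theorem 7(i) applies that reasoning to causal trajectories. The closest converse we know is due to Sinander [9], who proves that the envelope formula for the realized value is equivalent to a first-order condition along the decision rule. Theorem 1 allows an unknown potential and concludes global optimality. Proposition 5 is a smooth analogue of the taxation principle in mechanism design [10]. Our proof of necessity adapts Haar's cone argument for uniqueness in first-order partial differential equations [11]. Its geometry is related to the classical fact that degenerate gradient maps are constant along affine leaves [12].

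**Limitations.** Our results concern the update (1), and they do not say that a non-gradient update fails to learn. Necessity applies to the update for one data point, or to a data set under the rank condition of Theorem 3. It can fail for the averaged update of an underparameterized model. We prove the full-measure statement of Proposition 2(i) only for smooth systems. Finally, the least causal control depends on the law of the data, and we do not construct a circuit that learns it.

**Concluding remarks.** Least control was proposed as one way to obtain a gradient from a local, activity-dependent rule. Under the conditions above it is the only way. A circuit that uses this rule must either solve the least-control problem or be analyzed as something other than gradient descent.

---

# Supplementary Materials

## S1 Notation and standard results

Norms are Euclidean. Parameter matrices and their updates carry the Frobenius norm, and linear maps carry the operator norm.

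A *chart* is a homeomorphism $m$ from an open set $Z\subset\mathbb R^k$ onto a relatively open subset of the target set. On a $C^2$ submanifold we take it to be a $C^2$ immersion. In a chart we write
$$E(z,\theta)=\tfrac12\|f(m(z),\theta)\|^2,$$
with second derivatives $E_{zz}\in\mathbb R^{k\times k}$ and $E_{z\theta}\in\mathbb R^{k\times d}$.

Besides the implicit function theorem, we use five classical theorems.

- **Invariance of domain.** A continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is an open map.
- **Rademacher.** A locally Lipschitz function is differentiable almost everywhere.
- **Sard.** The critical values of a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ have measure zero.
- **Alexandrov.** A finite concave function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point.
- **Bunt–Motzkin.** If every point of $\mathbb R^n$ has exactly one nearest point in a closed set, that set is convex.

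## S2 Proofs

### S2.1 Theorem 1: least control is sufficient

**Lemma S1** (Danskin's argument). *Under (A1) and (A2), least controls exist and $\mathcal H$ is locally Lipschitz. It is differentiable at $\theta$ if and only if the least control at $\theta$ is unique. In that case*
$$\nabla\mathcal H(\theta)=-\partial_\theta f(\phi_\star,\theta)^\top\psi_\star,$$
*and all least-control states at $\theta'$ tend to $\phi_\star$ as $\theta'\to\theta$.*

*Proof.* Write $\mathcal E=\frac12\|f\|^2$. By invariance of domain, $(\phi,\theta)\mapsto(f(\phi,\theta),\theta)$ is a homeomorphism of $\mathbb R^n\times\Theta$. Fix $\bar\phi\in M$. As $\theta$ ranges over a compact ball, the states with $\mathcal E(\phi,\theta)\le\mathcal E(\bar\phi,\theta)$ therefore stay in one compact set. Hence minimizers exist, and limit points of minimizers are minimizers.

For minimizers $\phi$ at $\theta$ and $\phi'$ at $\theta'$,
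$$\mathcal E(\phi',\theta')-\mathcal E(\phi',\theta)\le\mathcal H(\theta')-\mathcal H(\theta)\le\mathcal E(\phi,\theta')-\mathcal E(\phi,\theta).$$
Since $\partial_\theta\mathcal E$ is continuous, $\mathcal H$ is locally Lipschitz. If the least control at $\theta$ is unique, so is $\phi$ by (A1), and thus $\phi'\to\phi$. Both bounds are then $\partial_\theta\mathcal E(\phi,\theta)(\theta'-\theta)+o(\|\theta'-\theta\|)$, which gives the formula.

Conversely, suppose $\mathcal H$ is differentiable at $\theta$. For any minimizer $\phi_\star$, the function $\mathcal E(\phi_\star,\cdot)-\mathcal H$ is minimal at $\theta$, so the formula holds. By (A2) we have $\partial_\theta f\,P=\mathrm{Id}$, so $\psi_\star=-P^\top\nabla\mathcal H(\theta)$ is unique. ∎

Under (b), the lemma shows that $\phi(\theta)$ is continuous and that $g=\nabla\mathcal H$ on $\Omega$. This gradient is continuous and vanishes at solutions, which proves (a).

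### S2.2 Optimality propagates under a gradient-following controller

The next lemma is the main step towards necessity. It considers curves in parameter space along which a given state remains stationary for $E$. If the controller selects that state at the start of each curve, it must keep selecting it.

**Lemma S2.** *Let $m:Z\to M$ be a chart for which $E$ is $C^2$ on $Z\times\Omega$. Let $\phi$ be a continuous controller on $\Omega$ with $g=\nabla G$ and $G\in C^1(\Omega)$. Let $\tau,\rho>0$, assume that the closed ball $\{\|\zeta-z_1\|\le\rho\}$ lies in $Z$, and put*
$$\mathcal C=\{(t,\zeta):0\le t\le\tau,\ \|\zeta-z_1\|\le\rho\}.$$
*Let $\gamma$ be a $C^1$ map from a neighborhood of $\mathcal C$ to $\Omega$ such that, on $\mathcal C$:*

1. *$\nabla_zE(\zeta,\gamma(t,\zeta))=0$;*
2. *$E_{zz}(\zeta,\gamma(t,\zeta))$ is invertible;*
3. *$\phi(\gamma(0,\zeta))=m(\zeta)$.*

*Then $\phi(\gamma(\tau,z_1))=m(z_1)$.*

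*Proof.* Define the continuous function $e$ and the $C^1$ function $v$ by
$$e(t,\zeta)=\|\phi(\gamma(t,\zeta))-m(\zeta)\|,\qquad v(t,\zeta)=G(\gamma(t,\zeta))-E(\zeta,\gamma(t,\zeta)).$$

*Step 1: a differential inequality where $e$ is small.* The set $\mathcal C$ is compact, and $m$ is a homeomorphism onto an open subset of $M$. So wherever $e$ is small enough, we can write $\phi(\gamma)=m(\zeta+w)$, and $w\to0$ uniformly on $\mathcal C$ as $e\to0$. At such points $\nabla G(\gamma)=\nabla_\theta E(\zeta+w,\gamma)$. By condition 1,
$$\mathrm dv=\big[\partial_\theta E(\zeta+w,\gamma)-\partial_\theta E(\zeta,\gamma)\big]\mathrm d\gamma=\big[w^\top E_{z\theta}(\zeta,\gamma)+o(\|w\|)\big]\mathrm d\gamma,$$
with a remainder that is uniform on $\mathcal C$.

Differentiating condition 1 gives $E_{z\theta}\,\partial_t\gamma=0$ and $E_{z\theta}\,\partial_\zeta\gamma=-E_{zz}$. Therefore
$$\partial_tv=o(\|w\|),\qquad\nabla_\zeta v=-E_{zz}\,w+o(\|w\|).$$
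By condition 2, $E_{zz}^{-1}$ is bounded on $\mathcal C$. Set $c=\rho/(2\tau)$. There is then $\delta>0$ such that, at every point of $\mathcal C$ with $e\le\delta$,
$$|\partial_tv|\le c\,\|\nabla_\zeta v\|,\qquad\text{and}\qquad\nabla_\zeta v=0\iff e=0. \tag{S1}$$

*Step 2: induction over thin slabs.* By uniform continuity, choose $0=t_0<\dots<t_p=\tau$ such that $|e(t,\zeta)-e(t_j,\zeta)|\le\delta$ whenever $t_j\le t\le t_{j+1}$. Consider the truncated cone
$$\{(t,\zeta)\in\mathcal C:\ \|\zeta-z_1\|\le\rho-ct\}.$$
Its sections are balls of radius at least $\rho/2$. By condition 3, $e=0$ on its section at $t_0$.

Suppose that $e=0$ on the section at $t_j$, and let $\Sigma$ be the part of the cone with $t_j\le t\le t_{j+1}$. Then (S1) holds on $\Sigma$. In particular, $v$ equals a constant $v_j$ on the bottom section.

Fix $\epsilon>0$, and suppose that $v-\epsilon(t-t_j)$ attains its maximum over $\Sigma$ at a point with $t>t_j$. Let $a$ be the unit vector along $\nabla_\zeta v$ at that point, or $a=0$ if this gradient vanishes. A small step in the direction $(-1,ca)$ stays in $\Sigma$. The derivative in that direction is
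$$-\partial_tv+\epsilon+c\,\|\nabla_\zeta v\|\ge\epsilon>0,$$
which contradicts maximality. So $v\le v_j+\epsilon(t-t_j)$ on $\Sigma$.

Apply the same argument to $-v$ and let $\epsilon\to0$. This gives $v=v_j$ on $\Sigma$. Hence $\nabla_\zeta v=0$ on $\Sigma$, and $e=0$ there by (S1). By induction, $e(\tau,z_1)=0$. ∎

### S2.3 Theorem 1: least control is necessary

We prove a pointwise statement. On an absorbing set it shows that every least control at $\theta$ equals $\psi(\theta)$, which is (b).

**Theorem S3.** *Assume (A1)–(A3), and let a controller be gradient-following on an open set $\Omega$. If $\psi_\star$ is a least control at $\theta_1$ and $\theta_1+tP\psi_\star\in\Omega$ for all $t\in[0,1]$, then $\psi(\theta_1)=\psi_\star$.*

*Proof.* **Reduction to the biases.** Let $F=-f(\cdot,\theta_1)$, which is a homeomorphism of $\mathbb R^n$. Put
$$S=F(M),\qquad\Omega'=\{\xi:\theta_1+P\xi\in\Omega\},\qquad\pi(\xi)=F(\phi(\theta_1+P\xi))\in S.$$
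By (A2), $f(\phi,\theta_1+P\xi)=\xi-F(\phi)$. So the least controls at $\theta_1+P\xi$ are the vectors $p-\xi$, where $p$ is a point of $S$ nearest to $\xi$. Since $P^\top g=-\psi$, we also have
$$\nabla_\xi\,G(\theta_1+P\xi)=\xi-\pi(\xi).$$
Thus $\pi$ is continuous. Stationarity at solutions gives $\pi(\xi)=\xi$ on $S\cap\Omega'$.

The map $\pi$ is therefore a continuous gradient-following controller for the system $(p,\xi)\mapsto\xi-p$ with target set $S$. We apply Lemma S2 to this system, for which $E(z,\xi)=\frac12\|\xi-m(z)\|^2$. We know that $\psi_\star$ is a point of $S$ nearest to $0$ and that $[0,\psi_\star]\subset\Omega'$. We must show that $\pi(0)=\psi_\star$.

**Smooth case.** Here $F$ is a $C^2$ diffeomorphism, so $S$ is a $C^2$ submanifold. Take a chart with $m(z_1)=\psi_\star$. Let $N(\zeta)$ be the orthogonal projector onto the normal space of $S$ at $m(\zeta)$. It is $C^1$ in $\zeta$, and $N(z_1)\psi_\star=\psi_\star$ by optimality. The map
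$$\gamma(t,\zeta)=m(\zeta)-tN(\zeta)\psi_\star$$
satisfies conditions 1 and 3 for $\zeta$ near $z_1$, and $\gamma(t,z_1)=(1-t)\psi_\star$.

The matrix $E_{zz}(z_1,\xi)$ is affine in $\xi$. At $\xi=\psi_\star$ it equals $m'(z_1)^\top m'(z_1)$, which is positive definite. At $\xi=0$ it is positive semidefinite, because $z_1$ is a minimizer. It is therefore positive definite at $(1-t)\psi_\star$ for all $t\in[0,1)$.

Fix $\tau\in(0,1)$. By compactness, for small $\rho$ we have $\gamma(\mathcal C)\subset\Omega'$, and condition 2 holds on $\mathcal C$. Lemma S2 gives $\pi((1-\tau)\psi_\star)=\psi_\star$. Letting $\tau\to1$ and using the continuity of $\pi$ gives $\pi(0)=\psi_\star$.

**Piecewise affine case.** Let $k=\dim M$. If $k=0$ there is nothing to prove. Otherwise, choose finitely many hyperplanes in $M$ such that $F$ is affine on each chamber they cut out. Call the images of the closed chambers *cells*. Since $F$ is injective, the cells are $k$-dimensional polyhedra. We first claim:

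$(*)$ If $p$ lies in a cell, $\nu$ is orthogonal to that cell, and $[p,p+\nu]\subset\Omega'$, then $\pi(p+\nu)=p$.

If $p$ is in the relative interior of the cell, apply Lemma S2 with an affine chart, $\tau=1$, and $\gamma(t,\zeta)=m(\zeta)+t\nu$. Here $E_{zz}=m'^\top m'$ is invertible. For other $p$, the claim follows because $\Omega'$ is open and $\pi$ is continuous.

Choose an open ball $O\subset M$ around $F^{-1}(\psi_\star)$ with $F(O)\subset\Omega'$. Let $p$ be the image of a point of $O$ that lies on exactly one hyperplane. Then $p$ is in the relative interior of a facet shared by two cells. For $i=1,2$, let $a_i$ be the unit vector that is parallel to cell $i$, is orthogonal to the facet, and points into that cell. Injectivity of $F$ gives $a_1\ne a_2$.

For small $\epsilon>0$, the orthogonal projection of $\xi=p+\epsilon(a_1+a_2)$ onto the affine hull of cell $i$ is
$$p+\epsilon\,(1+a_1^\top a_2)\,a_i,$$
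and this point lies in cell $i$. By $(*)$, both projections equal $\pi(\xi)$. This forces $a_1^\top a_2=-1$, so the two cells have the same affine hull.

Any two chambers that meet $O$ are joined by a segment in $O$ that crosses one hyperplane at a time. Hence all their cells lie in a single $k$-plane. By invariance of domain, $F(O)$ is open in this plane. Since $\psi_\star\in F(O)$ is nearest to $0$, it is orthogonal to the plane. Now $(*)$, with $p=\psi_\star$ and $\nu=-\psi_\star$, gives $\pi(0)=\psi_\star$. ∎

### S2.4 Proposition 2: the domain of the characterization

*Proof of (i).* Let $\Omega_\star$ be the set where the least control is unique and $E_{zz}$ is positive definite at the minimizer. It contains the solutions, by (A1) and the invertibility of $\partial_\phi f$.

*It is open.* Near a point of $\Omega_\star$, the function $E(\cdot,\theta)$ has positive definite Hessian on a fixed coordinate ball. By Lemma S1, all minimizers lie in that ball.

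*It is absorbing.* Use the notation of Section S2.3 with $\theta_1\in\Omega_\star$. For $p\in S$ and $0<t\le1$,
$$\|p-t\psi_\star\|^2-(1-t)^2\|\psi_\star\|^2=(1-t)\big(\|p\|^2-\|\psi_\star\|^2\big)+t\,\|p-\psi_\star\|^2 .$$
So $\psi_\star$ is the unique point of $S$ nearest to $t\psi_\star$. Positive definiteness at $t\psi_\star$ was shown in Section S2.3.

*Its complement is null.* Parameters with several least controls form a null set, by Lemma S1 and Rademacher's theorem. For degenerate minimizers we use the focal point argument of [13, §6].

Fix any $\theta_1$. Cover $S$ by countably many charts, each with a $C^1$ basis $V(\zeta)$ of the normal space, and put $\Xi(\zeta,a)=m(\zeta)+V(\zeta)a$. Every $\xi$ with nearest point $m(\zeta)$ has this form. Differentiating $\nabla_zE(\zeta,\Xi(\zeta,a))=0$ gives
$$m'(\zeta)^\top\,\Xi'(\zeta,a)=[E_{zz},\,0].$$
If $\Xi'$ is invertible, the left side has rank $k$, so $E_{zz}$ is invertible. Hence every $\xi$ with a degenerate minimizer is a critical value of some $\Xi$. By Sard's theorem these form a null set. The complement of $\Omega_\star$ is measurable, so Fubini's theorem over the slices $\theta_1+P\mathbb R^n$ concludes. ∎

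*Proof of (ii).* Theorem S3 applies at every point of the slice and to every least control there. So each $\xi\in\mathbb R^n$ has a unique nearest point in the closed set $S=-f(M,\theta)$. By the Bunt–Motzkin theorem, $S$ is convex. It is also a topological manifold without boundary, of the same dimension as its affine hull. By invariance of domain it is open in this hull. Being closed as well, it equals the hull. ∎

### S2.5 Theorem 3: overparameterized systems

*Proof.* Take a chart on a ball $Z$ centered at $z_0$, with $m(z_0)=\phi_0$. Write $\tilde f(z,\theta)=f(m(z),\theta)$. At $(z_0,\theta_0)$, the matrix $\partial_z\tilde f=Jm'(z_0)$ is injective and $E_{zz}=\partial_z\tilde f^\top\partial_z\tilde f$.

Shrink $Z$ and a neighborhood $\Omega$ of $\theta_0$ so that, on $Z\times\Omega$, $E_{zz}$ is positive definite, $\partial_z\tilde f$ is injective, and $\partial_\theta\tilde f$ is surjective. Restrict $M$ to $m(Z)$. For $\theta$ near $\theta_0$, the implicit function theorem gives a $C^1$ stationary point $z_\star(\theta)$ of $E(\cdot,\theta)$. It is the unique minimizer, by strict convexity. The chain rule now shows that the least control is gradient-following.

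Conversely, let the controller be gradient-following on $\Omega$, shrunk again if needed. Suppose $\tilde f(\zeta,\theta)=0$. Then $g(\theta)=0$, so $\psi(\theta)=0$ by surjectivity of $\partial_\theta\tilde f$. Uniqueness of the minimizer gives $\phi(\theta)=m(\zeta)$.

Let $N(\zeta,\theta)$ be the orthogonal projector onto $\ker\partial_z\tilde f(\zeta,\theta)^\top$, which is $C^1$. Let $A^+$ be a right inverse of $A$, and consider the equation
$$\tilde f(\zeta,\theta+A^+\xi)+N(\zeta,\theta+A^+\xi)\,a=0.$$
It holds at $(\xi,\zeta,\theta,a)=(0,z_0,\theta_0,0)$, where its derivative in $\xi$ is $\mathrm{Id}$. It therefore has a locally unique $C^1$ solution $\xi(\zeta,\theta,a)$.

Take $\theta_1$ close to $\theta_0$, with $z_1=z_\star(\theta_1)$ and least control $\psi_1$. For $t\in[0,1]$ and $\zeta$ near $z_1$, define
$$\gamma(t,\zeta)=\theta_1+A^+\xi(\zeta,\theta_1,t\psi_1)\in\Omega .$$
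Then $\tilde f(\zeta,\gamma)=-tN(\zeta,\gamma)\psi_1$, which gives condition 1 of Lemma S2. Condition 2 holds throughout $Z\times\Omega$. Condition 3 holds because $\tilde f(\zeta,\gamma(0,\zeta))=0$.

Finally, $N(z_1,\theta_1)\psi_1=\psi_1=-\tilde f(z_1,\theta_1)$. By local uniqueness, $\xi(z_1,\theta_1,\psi_1)=0$, so $\gamma(1,z_1)=\theta_1$. Lemma S2 gives $\phi(\theta_1)=m(z_1)$. ∎

### S2.6 Theorem 4 and Proposition 5: general feedback

*Proof of Theorem 4.* In a chart, the equation $f+Qu=0$ has derivative $[Jm',\,Q]$ with respect to $(z,u)$ at the solution. This square matrix is invertible, because $Jm'$ is injective, $KJm'=0$, and $KQ$ is invertible. So there is a locally unique $C^1$ branch of steady states with $u(\theta_0)=0$.

Differentiating along the branch and multiplying by $K$ gives $KA+KQ\,u'(\theta_0)=0$. Hence
$$g(\theta)=X(\theta-\theta_0)+o(\|\theta-\theta_0\|),\qquad X=A^\top\Pi A,\qquad\Pi=Q(KQ)^{-1}K .$$
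The denominator in (2) is therefore $\rho\|X\|+o(\rho)$.

Let $X_a=\frac12(X-X^\top)$. Choosing $G=\frac12(\theta-\theta_0)^\top X(\theta-\theta_0)$ bounds the numerator above by $\rho\|X_a\|+o(\rho)$.

For the matching lower bound, we may assume $X_a\ne0$. Take orthonormal vectors $e_1,e_2$ with $X_ae_1=\|X_a\|e_2$ and $X_ae_2=-\|X_a\|e_1$. Consider the circle of radius $\rho$ around $\theta_0$ in their plane. The circulation of $g$ along it is $2\pi\rho^2\|X_a\|+o(\rho^2)$, while that of any gradient is zero. Dividing by the length $2\pi\rho$ gives the lower bound. The limit in (2) is thus
$$\frac{\|X-X^\top\|}{2\|X\|}.$$

Decompose $\mathbb R^n=\operatorname{row}[K]\oplus\ker K$ orthogonally. Since $KQ$ is invertible, $\operatorname{col}[Q]$ is the graph of a linear map $Y:\operatorname{row}[K]\to\ker K$, and $\|Y\|=\tan\vartheta$. The matrix $\Pi$ projects onto this graph along $\ker K$, so
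$$\Pi=\begin{pmatrix}\mathrm{Id}&0\\Y&0\end{pmatrix},\qquad\|\Pi-\Pi^\top\|=\tan\vartheta,\qquad\|\Pi\|=\frac1{\cos\vartheta}.$$
For every $n\times n$ matrix $B$, the singular value decomposition of $A$ gives
$$\lambda_{\min}(AA^\top)\|B\|\le\|A^\top BA\|\le\lambda_{\max}(AA^\top)\|B\|.$$
Applying this to $B=\Pi$ and $B=\Pi-\Pi^\top$ proves (2). ∎

*Proof of Proposition 5.* By the chain rule,
$$\mathrm d\big(\tfrac12\|\psi\|^2\big)=g^\top\mathrm d\theta-\psi^\top\partial_\phi f\,\mathrm d\phi .$$
If $\partial_\phi f^\top\psi=\nabla R(\phi)$, this shows that $g$ is the gradient of $\frac12\|\psi\|^2+R(\phi)$.

Conversely, suppose $g=\nabla G$. Then $v=G-\frac12\|\psi\|^2$ satisfies $\mathrm dv=\psi^\top\partial_\phi f\,\mathrm d\phi$. By the rank hypothesis, $\phi$ can be completed to $C^1$ coordinates $(\phi,\eta)$ that map a neighborhood of $\theta_0$ onto a box. In these coordinates $\partial_\eta v=0$. So $v=R(\phi)$, and $\nabla R=\partial_\phi f^\top\psi$. ∎

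### S2.7 Theorems 6 and 7: causal control

*Proof of Theorem 6.* Stack the trajectory into one state, with $f_t=\theta r_t-\phi_t$ and $M=\{D\phi_t=y_t\text{ for all }t\}$. This system is triangular in time, so it satisfies (A1) and the smooth case of (A3).

Choose vectors $a_t$ such that $a_t^\top(x_s,1)$ equals $1$ for $s=t$ and $0$ otherwise. Adding $\sum_t\xi_ta_t^\top$ to $[U,b]$ adds $\xi_t$ to $f_t$, which gives (A2).

The first target sequence is $y_t=D\bar\phi_t$. For it, $\theta_0$ is a solution, so a gradient-following controller applies no control at $\theta_0$.

By hypothesis, there is a unit vector $c$ for which $\sigma'(\bar\phi_{T-1})W^\top D^\top c$ has a nonzero hidden part. The second target sequence replaces $y_T$ by $y_T+\epsilon c$. A control of norm $\epsilon$ at the last step meets this target, so all least controls at $\theta_0$ have norm at most $\epsilon$. For small $\epsilon>0$, their segments lie in $\Omega$. By Theorem S3, a gradient-following controller applies a least control $\psi$ at $\theta_0$.

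Suppose one causal controller is gradient-following for both sequences. They agree before time $T$, so $\psi_t=0$ and $\phi_t=\bar\phi_t$ for $t<T$. Optimality in the hidden part of $\phi_T$ then gives $\psi_T=\epsilon D^\top c$. Optimality in the hidden part of $\phi_{T-1}$ requires the hidden part of
$$\psi_{T-1}-\sigma'(\bar\phi_{T-1})W^\top\psi_T=-\epsilon\,\sigma'(\bar\phi_{T-1})W^\top D^\top c$$
to vanish. This contradicts the choice of $c$. ∎

*Proof of Theorem 7.* At each $\theta$, causal controls of finite cost correspond one-to-one to causal square-integrable trajectories with $D\phi_t=y_t$. This class of trajectories does not depend on $\theta$.

For a fixed trajectory, the cost $\frac1{2T}\mathbb E\sum_t\|\phi_t-\theta r_t\|^2$ is quadratic in $\theta$. Its gradient is $\mathbb E\hat g$, and its Hessian is at most $\Lambda\,\mathrm{Id}$. Hence $\mathcal H_c-\frac\Lambda2\|\theta\|^2$ is a finite-valued infimum of concave functions, and so is concave. Moreover, an $\epsilon$-optimal trajectory at $\theta$ gives, for every $\Delta$,
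$$\mathcal H_c(\theta+\Delta)\le\mathcal H_c(\theta)+\epsilon+\langle\mathbb E\hat g,\Delta\rangle+\tfrac\Lambda2\|\Delta\|^2. \tag{S2}$$

*(i)* By Alexandrov's theorem, at almost every $\theta$ there is $c\ge0$ such that
$$\mathcal H_c(\theta+\Delta)\ge\mathcal H_c(\theta)+\langle\nabla\mathcal H_c(\theta),\Delta\rangle-\tfrac c2\|\Delta\|^2$$
for small $\Delta$. Since $\mathcal H_c\ge0$, this holds for all $\Delta$ after increasing $c$. Combine it with (S2), taking $\Delta=(\nabla\mathcal H_c(\theta)-\mathbb E\hat g)/(\Lambda+c)$. The result is
$$\|\mathbb E\hat g-\nabla\mathcal H_c(\theta)\|^2\le2(\Lambda+c)\,\epsilon .$$

*(ii)* By Jensen's inequality, $\|\hat g\|^2\le\frac\Lambda T\sum_t\|\psi_t\|^2$. Hence $\mathbb E[\|\hat g_j\|^2\mid\theta_j]\le2\Lambda(\mathcal H_c(\theta_j)+\epsilon)$.

Put $\eta=1/(\Lambda\sqrt\ell)$ and $h_j=\mathbb E\,\mathcal H_c(\theta_j)$. Apply (S2) at $\theta_j$ with $\Delta=-\eta\hat g_j$ and take expectations:
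$$h_{j+1}\le(1+1/\ell)(h_j+\epsilon)-\eta\,\mathbb E\|\bar g_j\|^2 .$$
Divide by $(1+1/\ell)^{j+1}$ and sum over $j<\ell$. Since $h_\ell\ge0$ and $(1+1/\ell)^\ell<3$, we obtain
$$\frac\eta3\sum_{j<\ell}\mathbb E\|\bar g_j\|^2\le h_0+\ell\epsilon,$$
which is the claim.

*(iii)* Let $\nu$ range over the data prefixes of positive probability $p_\nu$. A causal trajectory assigns one state $\phi_\nu$ to each prefix. Let $r_\nu$ be formed from the state of the parent prefix and the last input of $\nu$, and set
$$f_\nu=\sqrt{p_\nu/T}\,(\theta r_\nu-\phi_\nu).$$
Let $M$ impose the last target of $\nu$ on each $\phi_\nu$. Then $\frac12\|f\|^2$ is the expected cost, and the field (1) is $\mathbb E\hat g$.

The system is triangular in the length of the prefix. Linear independence gives (A2), as in the proof of Theorem 6. So (A1)–(A3) hold and Theorem 1 applies, with absorbing sets defined for this system. ∎
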